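\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{\bf Three-Party Competition for the Myerson Value with Many Issues: Pure Equilibria without Symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
With several issues, two office-seeking parties have a pure-strategy equilibrium only under a knife-edge symmetry condition. This paper studies three parties that maximize their Myerson values, where two parties can negotiate if their platforms are within distance $d$. Voting is sincere, deterministic, and Euclidean. Suppose that ideal points are log-concave, or independent across issues with bounded kurtosis, and that sufficiently many principal directions have standard deviation close to the largest one, $\sigma$. I prove that a pure-strategy equilibrium then exists for every $d\ge 3\sigma/2$. No symmetry is assumed. The platforms form an equilateral triangle around the mean voter, and the equilibrium survives small perturbations of the electorate. For log-concave electorates with identity covariance and sufficiently many issues, the threshold value of $d$ for existence lies between constant multiples of $\rho^2$ and $\rho$, where $\rho$ is the radius of the yolk.
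\begin{description}
\item[Keywords:] multidimensional competition; Myerson value; equilibrium existence; log-concavity; yolk
\item[JEL classification codes:] D72; C71; C72
\end{description}
\end{abstract}

\section{Introduction}
The median voter theorem depends on there being a single issue. With two or more issues, two-party competition has a pure-strategy equilibrium only if some policy is a median in all directions, and an arbitrarily small asymmetry can destroy such a policy (Plott, 1967; Davis, DeGroot and Hinich, 1972). Regularity of the electorate does not repair this. Under a log-concave distribution of ideal points, the mean voter is protected only against majorities of about 64 percent (Caplin and Nalebuff, 1991). A third vote-maximizing party is no remedy either (Shaked, 1975).

Parties in a parliament, however, want votes because votes bring influence over government formation. Kishishita (2026) captures this by letting each party maximize its Myerson value in a legislature where only parties within policy distance $d$ are linked. For uniformly distributed voters on a line, that paper finds that three parties have pure equilibria, although three vote maximizers have none. Can the pursuit of coalition power also overcome the nonexistence caused by multiple issues?

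I show that it can when the issues are numerous and comparably dispersed. The main result, Proposition~\ref{p:many}, provides absolute constants $K$ and $\varepsilon>0$ with the following property. Take any log-concave electorate whose $K$ largest principal standard deviations are at least $1-\varepsilon$ times the largest one, $\sigma$. There may be any number of further issues. If $d\ge3\sigma/2$, the three-party game has a pure equilibrium in which the platforms form an equilateral triangle of side $3\sigma/2$ around the mean voter. The same platforms remain an equilibrium for all nearby electorates. Log-concavity can be replaced by independence across issues and a bound on kurtosis, which allows binary issues. The constants then depend on that bound.

The argument has three parts. First, a party whose two rivals are linked can obtain more than one third of the bargaining power only by winning at least half of the votes. It therefore suffices that each pair of platforms deny half of the votes to every challenger. Second, the triangle does this if it lies in the plane of two independent normal issues of maximal variance and the other issues are independent of these two. The other issues may be arbitrarily skewed or polarized. Third, the electorates described above always contain a plane that approximately has these properties. The difficulty is that the challenger picks its direction after seeing the plane, so the approximation must hold for all directions at once.

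I also ask how much communication is needed. On a line, Kishishita (2026) finds that symmetric equilibria converge to the median as $d\to0$. With many issues, equilibrium can disappear before that limit is reached. For log-concave electorates with identity covariance and at least $K$ issues, the existence threshold lies between constant multiples of $\rho^2$ and $\rho$, where the yolk radius $\rho$ measures the failure of symmetry. For $d\le1$, every equilibrium platform is within a constant multiple of $\sqrt d$ of the center of the yolk.

The results concern three parties. The constants $K$ and $\varepsilon$ come from a compactness argument and are not computed. For log-concave electorates with few issues, I obtain existence only if the yolk is small or if two issues are normal as above.

\paragraph{Related literature}
The first related literature restores equilibrium in multidimensional elections by changing the majority rule or voter behavior. Caplin and Nalebuff (1991) use supermajorities, Lin, Enelow and Dorussen (1999) use probabilistic voting, and Ansolabehere and Snyder (2000) give one candidate a valence advantage that is large relative to the yolk. Xefteris (2017) obtains existence when two candidates are sufficiently differentiated on issues where they cannot move. Differentiation also drives my result, but here every party is free to move on every issue. Austen-Smith and Banks (1988) and Baron (1993) study three parties that bargain over policy after the election. I retain purely office-seeking parties.

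A second literature studies sets of alternatives that no challenger beats by a majority. Elkind, Lang and Saffidine (2015) call them Condorcet winning sets and show that two alternatives do not always suffice. Six always do (Charikar et al., 2025), and this has been improved to five (Nguyen, Song and Lin, 2025). The equilibria below require three points any two of which form such a set. The idea that two parties separate in order to contain a third goes back to Palfrey (1984).

Third, the proof draws on high-dimensional probability. Klartag (2007) shows that typical low-dimensional marginals of a log-concave distribution with identity covariance are nearly normal. I need a marginal that is, in addition, nearly independent of each orthogonal direction. I derive this from the Poincar\'e inequality of Klartag (2023) through bounds on cumulant tensors. Bounding the third cumulant in this way is a known device (Eldan, 2013), and cumulants of all orders are used by Bizeul, Klartag and Lehec (2026). I claim no novelty for the cumulant bound itself.

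Finally, the model is that of Kishishita (2026), and the sufficiency part of Proposition~\ref{p:char} is the argument used there for three parties on a line. The new task is to find platforms that meet its hypothesis in the absence of a median voter.

\section{Model}
\subsection{Electoral Competition}
Three parties, $N=\{1,2,3\}$, simultaneously announce platforms $x_i\in\R^k$, where $k$ is the number of issues. An \emph{electorate} is a probability distribution $P$ of ideal points on $\R^k$, and $X$ denotes a draw from $P$. Voters support the nearest platform in Euclidean distance, and ties are split equally. Seats are proportional to votes. I write $m_i$ for the share of party $i$, and $m(z;a,b)$ for the share of a party at $z$ whose rivals are at $a$ and $b$. If $z\notin\{a,b\}$, this share is at most the mass of
\[
W(z;a,b):=\{y\in\R^k:\ |y-z|\le\min(|y-a|,|y-b|)\},
\]
which is an intersection of two closed half-spaces. Accordingly, let $\dist(P,Q)$ be the supremum of $|P(W)-Q(W)|$ over all intersections $W$ of two closed half-spaces. It is at most the total variation distance.

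When $P$ has finite second moments, its \emph{principal standard deviations} $\sigma_1\ge\dots\ge\sigma_k$ are the square roots of the eigenvalues of its covariance matrix. An electorate is \emph{log-concave} if it has a density whose logarithm is concave, with the value $-\infty$ allowed. Examples are normal distributions, products of exponential distributions, and uniform distributions on convex bodies.

A \emph{median hyperplane} of a log-concave electorate has mass $1/2$ on each side. The \emph{yolk} is a smallest closed ball that meets all median hyperplanes (McKelvey, 1986). Denote its center by $o$ and its radius by $\rho$. A median in all directions exists exactly when $\rho=0$.

\subsection{Communication Network and the Myerson Value}
A coalition $S\subseteq N$ has worth $v(S)$ equal to $1$, $1/2$, or $0$ according as $\sum_{i\in S}m_i$ is above, equal to, or below $1/2$. Fix $d\in(0,\infty]$. The graph $g$ links $i$ and $j$ when $|x_i-x_j|\le d$. Let $v^g(S)$ be the sum of $v$ over the connected components of the subgraph induced by $S$. The payoff of party $i$ is the value of Myerson (1977):
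\[
\mu_i=\sum_{S\subseteq N\setminus\{i\}}\frac{|S|!\,(2-|S|)!}{6}\,\bigl[v^g(S\cup\{i\})-v^g(S)\bigr].
\]
The empty set and the two-party set have weight $1/3$, and each singleton has weight $1/6$. The function $v^g$ is monotone with values in $[0,1]$. Hence marginal contributions lie in $[0,1]$, and payoffs sum to at most one. When $d=\infty$, parties maximize their Shapley--Shubik power.

\paragraph{Example}
Let the $k\ge2$ coordinates of $X$ be independent exponential variables with mean one. A median in all directions would have each coordinate equal to $\log2$. But
\[
\Pr(X_1+X_2>2\log2)=(1+2\log2)/4>1/2,
\]
so none exists. Since this uses only two coordinates, $\rho$ is bounded away from zero uniformly in $k$. With two parties, the Myerson value is $1$ for a majority, $1/2$ for a tie, and $0$ otherwise. Two-party competition therefore has no pure equilibrium in this electorate for any $k\ge2$ and any $d$.

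\subsection{Equilibrium Concept}
An \emph{equilibrium} always means a pure-strategy Nash equilibrium. Deviations to all points of $\R^k$ are allowed, and no symmetry is imposed on profiles.

\section{Equilibrium}
I first reduce the game to a geometric condition. I then verify it for a benchmark electorate and for electorates with many issues. All proofs are in the Appendix.

\subsection{Secure Pairs}
Call a pair of platforms $(a,b)$ \emph{secure} if $m(z;a,b)<1/2$ for every $z\in\R^k$.

\begin{proposition}\label{p:char}
For any electorate, a profile in which every two platforms are within distance $d$ and form a secure pair is an equilibrium, and each party receives $1/3$. If the electorate is log-concave, every equilibrium has this form.
\end{proposition}

A party with less than half of the seats is dispensable as long as its rivals can talk to each other. Additional votes are thus worthless to it until they reach one half. In particular, equilibria need not be strict.

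This is where the third party helps. With two parties, a challenger obtains half of the votes by imitation, so any asymmetry tips the election. With three parties of equal size, a challenger must go from one third to one half.

\subsection{Two Normal Issues}
The next result shows that two well-behaved issues keep this gap open.

\begin{proposition}\label{p:normal}
Let $X=(G,Y)$, where $G$ is normal on $\R^2$ with covariance $\sigma^2I$ and $\sigma>0$. Let $Y\in\R^{k-2}$ be independent of $G$ and have variance at most $\sigma^2$ in every direction. If $d\ge3\sigma/2$, then every equilateral triangle of side $3\sigma/2$ that is centered at $\E X$ and parallel to the first two coordinates is an equilibrium.
\end{proposition}

Nothing else is assumed about $Y$. Hence any electorate with finite variance, however unstable, acquires a three-party equilibrium once two sufficiently dispersed independent normal issues are added.

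For the intuition, set $\sigma=1$ and let a challenger move a distance $s$ out of the plane of the triangle. A voter whose centered ideal point in that direction is $Z$ gains $sZ-s^2/2$ in quadratic utility. The move thus acts as a voter-specific valence with negative mean. If $Z$ is skewed, most voters gain a little and a few lose a lot. Against a single rival this wins a majority, because only the sign of the gain matters. Against two differentiated rivals, the size matters as well: a small gain converts only voters who were nearly indifferent. The proof shows that the gains never carry the challenger to one half.

\subsection{Many Issues}
The main result dispenses with normal issues. In the log-concave case, it also dispenses with independence.

\begin{proposition}\label{p:many}
Consider either of the following classes of electorates:
\begin{enumerate}
\item[(i)] log-concave electorates;
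\item[(ii)] for a given $M$, electorates with independent, nonconstant coordinates of finite variance such that $\E(X_i-\E X_i)^4\le M(\operatorname{Var}X_i)^2$ for all $i$.
\end{enumerate}
There exist an integer $K$ and $\varepsilon>0$, absolute in case (i) and depending only on $M$ in case (ii), such that the following holds. Let $P$ belong to the class, with $k\ge K$ and $\sigma_K\ge(1-\varepsilon)\sigma_1$. Then some equilateral triangle of side $3\sigma_1/2$, centered at the mean of $P$, is an equilibrium for every $d\ge3\sigma_1/2$. For these $d$, the same triangle is an equilibrium for every electorate $Q$ with $\dist(P,Q)\le\varepsilon$.
\end{proposition}

In particular, every log-concave electorate with identity covariance and at least $K$ issues has an equilibrium for all $d\ge3/2$. This covers the exponential example. The required communication range does not grow with $k$, although the root-mean-square distance of voters from the mean is $\sqrt k$.

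The parties obtain the two normal issues of Proposition~\ref{p:normal} by bundling. Each party departs slightly from the mean on many issues, and a voter's evaluation of such a bundle is nearly normal. A challenger may exploit a skewed issue or a skewed combination of issues. For suitable bundles, however, every combination orthogonal to them is nearly independent of them.

The electorate $Q$ need not belong to either class. For example, a fraction $\varepsilon$ of the voters may be relocated arbitrarily. Finite electorates are covered too. Intersections of two half-spaces have Vapnik--Chervonenkis dimension of order $k$. Thus, for a constant $C$ depending on $\varepsilon$, an independent sample of at least $C(k+\log(1/\delta))$ voters from $P$ is within distance $\varepsilon$ of $P$ with probability at least $1-\delta$ (Vapnik and Chervonenkis, 1971).

\subsection{Application: The Communication Needed for Stability}
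By Proposition~\ref{p:char}, the equilibrium set of a log-concave electorate grows with $d$. Hence there is a threshold $d^*\in[0,\infty]$ such that an equilibrium exists for $d>d^*$ and none exists for $d<d^*$.

\begin{proposition}\label{p:yolk}
Fix $\lambda\in(0,1]$. There are $c,C>0$, depending only on $\lambda$, such that the following holds for every $k\ge2$ and every log-concave electorate with $\sigma_1=1$ and $\sigma_k\ge\lambda$.
\begin{enumerate}
\item[(i)] If $\ell>0$ and $8\rho\le\ell\le\min\{c,d\}$, then every equilateral triangle of side $\ell$ centered at $o$ is an equilibrium.
\item[(ii)] If $d\le1$ and $x$ is an equilibrium, then $\rho\le C\sqrt d$ and $|x_i-o|\le C\sqrt d$ for all $i$.
\item[(iii)] If also $k\ge K$ and $\sigma_K\ge1-\varepsilon$, with $K$ and $\varepsilon$ as in Proposition~\ref{p:many}(i), then
\[
c\rho^2\le d^*\le\min\{3/2,\ C\rho\}.
\]
\end{enumerate}
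\end{proposition}

Part (i) applies even with two issues. A slight asymmetry eliminates the two-party equilibrium, but three parties only need a correspondingly slight ability to communicate. Part (ii) is a multidimensional form of the centripetal force found by Kishishita (2026), and it also shows the limit of that force. Two parties must stand apart to contain a challenger, and they must stand close to govern without it. When $d$ is small relative to $\rho^2$, they cannot do both. In the exponential example, $d^*$ is bounded away from zero uniformly in $k$. The bound on $d$ in Proposition~\ref{p:many} is therefore of the best possible order.

\section{Concluding Remarks}
Multiple issues are usually regarded as a source of electoral instability. For three parties that seek coalition power, they can be a source of stability. If the electorate is log-concave, or has independent issues with bounded kurtosis, then sufficiently many leading issues of nearly equal dispersion guarantee a pure equilibrium, provided parties can negotiate across one and a half standard deviations.

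Three questions are left open. First, I do not know whether every log-concave electorate has an equilibrium for large $d$. The results do not cover all electorates with a few dominant issues. Second, an explicit value of $K$ would help in assessing the result empirically. Third, with more than three parties a deviation can pay without reaching half of the seats, so Proposition~\ref{p:char} needs a replacement.

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Ansolabehere, S., and J. M. Snyder. 2000. ``Valence politics and equilibrium in spatial election models.'' \emph{Public Choice} 103: 327--336.

Austen-Smith, D., and J. Banks. 1988. ``Elections, coalitions, and legislative outcomes.'' \emph{American Political Science Review} 82: 405--422.

Baron, D. P. 1993. ``Government formation and endogenous parties.'' \emph{American Political Science Review} 87: 34--47.

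Bizeul, P., B. Klartag, and J. Lehec. 2026. ``Presenting a proof of the Kannan--Lov\'asz--Simonovits conjecture.'' arXiv:2610.05474.

Bobkov, S. G. 1999. ``Isoperimetric and analytic inequalities for log-concave probability measures.'' \emph{Annals of Probability} 27: 1903--1921.

Caplin, A., and B. Nalebuff. 1991. ``Aggregation and social choice: A mean voter theorem.'' \emph{Econometrica} 59: 1--23.

Charikar, M., A. Lassota, P. Ramakrishnan, A. Vetta, and K. Wang. 2025. ``Six candidates suffice to win a voter majority.'' \emph{Proceedings of the 57th Symposium on Theory of Computing}.

Davis, O. A., M. H. DeGroot, and M. J. Hinich. 1972. ``Social preference orderings and majority rule.'' \emph{Econometrica} 40: 147--157.

Ehrhard, A. 1983. ``Sym\'etrisation dans l'espace de Gauss.'' \emph{Mathematica Scandinavica} 53: 281--301.

Eldan, R. 2013. ``Thin shell implies spectral gap up to polylog via a stochastic localization scheme.'' \emph{Geometric and Functional Analysis} 23: 532--569.

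Elkind, E., J. Lang, and A. Saffidine. 2015. ``Condorcet winning sets.'' \emph{Social Choice and Welfare} 44: 493--517.

Kim, A. K. H., and R. J. Samworth. 2016. ``Global rates of convergence in log-concave density estimation.'' \emph{Annals of Statistics} 44: 2756--2779.

Kishishita, D. 2026. ``Downsian competition for the Myerson value.'' arXiv:2607.27996.

Klartag, B. 2007. ``A central limit theorem for convex sets.'' \emph{Inventiones Mathematicae} 168: 91--131.

Klartag, B. 2023. ``Logarithmic bounds for isoperimetry and slices of convex sets.'' \emph{Ars Inveniendi Analytica}. arXiv:2303.14938.

Lin, T., J. M. Enelow, and H. Dorussen. 1999. ``Equilibrium in multicandidate probabilistic spatial voting.'' \emph{Public Choice} 98: 59--82.

McKelvey, R. D. 1986. ``Covering, dominance, and institution-free properties of social choice.'' \emph{American Journal of Political Science} 30: 283--314.

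Myerson, R. B. 1977. ``Graphs and cooperation in games.'' \emph{Mathematics of Operations Research} 2: 225--229.

Nguyen, T., H. Song, and Y.-S. Lin. 2025. ``A few good choices.'' arXiv:2506.22133.

Palfrey, T. R. 1984. ``Spatial equilibrium with entry.'' \emph{Review of Economic Studies} 51: 139--156.

Plott, C. R. 1967. ``A notion of equilibrium and its possibility under majority rule.'' \emph{American Economic Review} 57: 787--806.

Shaked, A. 1975. ``Non-existence of equilibrium for the two-dimensional three-firms location problem.'' \emph{Review of Economic Studies} 42: 51--56.

Vapnik, V. N., and A. Ya. Chervonenkis. 1971. ``On the uniform convergence of relative frequencies of events to their probabilities.'' \emph{Theory of Probability and Its Applications} 16: 264--280.

Xefteris, D. 2017. ``Multidimensional electoral competition between differentiated candidates.'' \emph{Games and Economic Behavior} 105: 112--121.

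\endgroup

\newpage
\appendix
\section{Omitted Proofs}
Let $U_z(y):=z\cdot y-|z|^2/2$. A voter at $y$ is closer to $z$ than to $a$ exactly when $U_z(y)>U_a(y)$. The standard normal distribution function and density are $\Phi$ and $\phi$, and $\phi_0:=\phi(0)<0.399$. A random vector is \emph{isotropic} if it has mean zero and identity covariance. I use the following known facts.

\begin{enumerate}
\item[(F1)] If $\gamma$ is the standard normal measure, $S$ and $T$ are closed convex sets with measures in $(0,1)$, and $0\le\xi\le1$, then
\[
\Phi^{-1}\bigl(\gamma(\xi S+(1-\xi)T)\bigr)\ge\xi\,\Phi^{-1}(\gamma(S))+(1-\xi)\,\Phi^{-1}(\gamma(T))
\]
(Ehrhard, 1983).
\item[(F2)] Log-concavity passes to marginals and to weak limits with nonsingular covariance. A log-concave density is positive in the interior of its convex support. In dimension at most three, an isotropic log-concave density is at most $Ce^{-c|y|}$ for absolute constants $c,C>0$ (see Kim and Samworth, 2016).
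\item[(F3)] A log-concave variable with variance at most one has a log-concave distribution function, and its density at the median is at least $1/\sqrt{12}$ (Bobkov, 1999).
\item[(F4)] If $Y$ is isotropic and log-concave in dimension $j\ge2$, then
$\operatorname{Var}f(Y)\le C\log j\cdot\E|\nabla f(Y)|^2$ for all polynomials $f$, where $C$ is absolute (Klartag, 2023, Theorem 1.2 and inequality (1.4)).
\end{enumerate}

\subsection{Proof of Proposition \ref{p:char}}
\paragraph{Step 1: Sufficiency.}
At the profile, the graph is complete and each share is below $1/2$. Every pair of parties wins, so each payoff is $1/3$. After a deviation, the deviator still has less than half of the seats, and its rivals are linked and hold more than half. Its marginal contributions to the empty set and to the pair of rivals vanish. Its payoff is thus at most $1/6+1/6$.

\paragraph{Step 2: Necessity.}
First, $m_i\ge1/2$ implies $\mu_i\ge1/2$. Indeed, $v^g(S)\le1/2$ for every $S$ not containing $i$. If the component of $i$ in $S\cup\{i\}$ has more than half of the seats, then $v^g(S\cup\{i\})=1$. Otherwise it has exactly half and absorbs only components without seats. In both cases the marginal contribution is at least $1/2$.

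Now fix rival platforms $a$ and $b$. I construct a reply $z$ at which one of the following holds:
\begin{itemize}
\item the replying party has at least half of the votes;
\item all three shares are below $1/2$, and $|z-a|\le d$ and $|z-b|\le|a-b|$.
\end{itemize}
If $a=b$, take $z=a$. Otherwise, label the rivals so that the share of $b$ in a two-way contest with $a$ is at most $1/2$. If it is below $1/2$, take $z=a$ again. If it equals $1/2$, take $z$ on the open segment from $a$ to $b$, within distance $d$ of $a$. By (F2), the marginal density along this segment is positive near its midpoint, so both rivals now have less than half.

This reply earns at least $1/3$. If the rivals are not linked, it earns at least $1/2$, because in the second alternative it contributes $1$ both to the rival at $a$ and to the pair of rivals. Payoffs sum to at most one, so every equilibrium payoff is exactly $1/3$. Hence no party can have a reply worth $1/2$. It follows that every pair is linked and secure.
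\hfill$\Box$

\subsection{Proof of Proposition \ref{p:normal}}
I begin with some geometry that holds in any dimension. Let $a$ and $b$ be two vertices of an equilateral triangle with center $0$ and circumradius $r$. For $z\notin\{a,b\}$, label them so that $A:=|z-a|\le B:=|z-b|$. Let $\alpha\in[0,\pi]$ be the angle between $z-a$ and $z-b$, and put
\[
\tau:=\frac{r^2-|z|^2}{2},\qquad h:=\frac{\sin(\alpha-\pi/3)}{\sqrt3}.
\]
Then
\begin{equation}\label{e:U}
U_z(y)-U_a(y)=\tau+(z-a)\cdot y=(z-a)\cdot(y-a)-A^2/2,
\end{equation}
and likewise for $b$. Moreover,
\begin{equation}\label{e:geo}
\tau\le rA-A^2/2,\qquad \tau\le rB-B^2/2,\qquad \tau\le hAB.
\end{equation}
The first two bounds follow from \eqref{e:U} at $y=0$. For the third, let $\bar a=(a+b)/2$. Since $a\cdot b=-r^2/2$ and $|\bar a|=r/2$, we have
\[
AB\cos\alpha=-2\tau-2(z-\bar a)\cdot\bar a.
\]
The vector $\bar a$ is orthogonal to the line through $a$ and $b$, and the distance from $z$ to that line is $AB\sin\alpha/(\sqrt3r)$. Hence $2\tau\le AB(\sin\alpha/\sqrt3-\cos\alpha)=2hAB$.

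In the next two lemmas, $a,b\in\R^2$, $r=\sqrt3/2$, and so $|a-b|=3/2$. For a standard normal $G\in\R^2$, define
\[
F_z(t):=\Pr\bigl(U_z(G)+t\ge\max\{U_a(G),U_b(G)\}\bigr).
\]
This bounds the share of a challenger at $z$ with valence $t$.

\begin{lemma}\label{l:plane}
For all $z\in\R^2$ and $t\ge0$, we have $F_z(t)\le1/2+2\phi_0t$. The inequality is strict if $z\notin\{a,b\}$.
\end{lemma}

\begin{proof}
If $z\in\{a,b\}$, then $F_z(t)=\Phi(2t/3)$ and the claim holds. Otherwise $B\ge3/4$, and \eqref{e:U} gives
\[
F_z(t)=\Pr(N_1\le p,\ N_2\le q),\qquad p:=\frac{\tau+t}{A},\quad q:=\frac{\tau+t}{B},
\]
where $N_1$ and $N_2$ are jointly normal, standard, and have correlation $\cos\alpha$. If $\tau<0$, then $F_z(t)\le\Phi(q)<\Phi(2t)\le1/2+2\phi_0t$.

Suppose $\tau\ge0$. Then $\alpha\ge\pi/3$ by \eqref{e:geo}, so $R:=\Pr(N_1>p,\ N_2\le q)$ is positive. As $F_z(t)=\Phi(q)-R\le1/2+\phi_0q-R$, it suffices to prove
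\begin{equation}\label{e:R}
R>\phi_0(q-2t).
\end{equation}
This is clear when $q\le2t$. So assume $0\le t<t_1:=\tau/(2B-1)$. Let $p_0$ and $q_0$ be the values of $p$ and $q$ at $t=0$, and let $p_1$ be the value of $p$ at $t=t_1$. Then $0<q_0\le p_0\le p<p_1$, and
\begin{equation}\label{e:p1}
q-2t=q_0\,\frac{p_1-p}{p_1-p_0},\qquad p_1\le h\,\frac{2B^2}{2B-1},
\end{equation}
where the inequality uses \eqref{e:geo}. The function $2B^2/(2B-1)$ is convex for $B>1/2$. It equals $9/4$ at $B=3/4$ and at $B=3/2$, and it is below $5/2$ at $B=\sqrt3$.

\medskip\noindent\textbf{Case 1: $\alpha\ge\pi/2$.}
Here $B\le3/2$, so $p_1\le9/(4\sqrt3)<1.3$. By \eqref{e:geo}, $p_0+q_0\le\sqrt3-3/4<0.99$, and hence $q_0<1/2$. Thus \eqref{e:p1} gives
\[
q-2t\le q_0\,\frac{1.3-p}{1.3-p_0}\le\frac{q_0(1.3-p)}{0.31+q_0}.
\]
The correlation is nonpositive, so $R\ge\Phi(-p)\Phi(q)$. The function $\Phi(-p)$ is convex for $p\ge0$. Its tangent at $0.3$, together with $\Phi(-0.3)>0.382>\phi(0.3)>0.38$, yields $\Phi(-p)\ge0.38(1.3-p)$. Concavity and $\Phi(1)>5/6$ yield $\Phi(q)\ge\Phi(q_0)\ge1/2+q_0/3$. Since $\phi_0<0.38\times1.05$, inequality \eqref{e:R} follows from
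\[
\Bigl(\frac12+\frac{q_0}{3}\Bigr)(0.31+q_0)-1.05q_0\ \ge\ 0.155-0.45q_0+\frac{q_0^2}{3}\ >\ 0.
\]
The last quadratic is positive because its discriminant is negative.

\medskip\noindent\textbf{Case 2: $\pi/3\le\alpha<\pi/2$.}
We have $\Pr(N_1>0,\ N_2\le0)=\alpha/(2\pi)$. Conditional on any positive value of $N_1$, the event $N_2\le0$ has probability at most $1/2$. Therefore $R\ge\alpha/(2\pi)-\phi_0p/2$, and it suffices to show
\[
\phi_0(p/2+q-2t)<\alpha/(2\pi).
\]
The left side is affine in $t$, so I check $t=t_1$ and $t=0$.

Since $\tau\ge0$, we have $B\le2r=\sqrt3$. Also $h\le1/(2\sqrt3)$, so $p_1<3/4$ by \eqref{e:p1}. At $t=t_1$, the left side is thus below $0.15<1/6\le\alpha/(2\pi)$.

For $t=0$, note that $h\le(\alpha-\pi/3)/\sqrt3\le\sqrt3\alpha^2/(4\pi)$. The law of cosines gives $(A+B)\sin(\alpha/2)\le3/2$, and concavity gives $\sin(\alpha/2)\ge\sqrt2\alpha/\pi$. Hence
\[
p_0+q_0\le h(A+B)\le\frac{3\sqrt3}{8\sqrt2}\,\alpha<\frac\alpha2.
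\]
As $q_0\le p_0$, the left side is at most $\frac34\phi_0(p_0+q_0)<0.15\alpha<\alpha/(2\pi)$.
\end{proof}

\begin{lemma}\label{l:skew}
Let $\E Z=0$ and $\E Z^2\le1$. For every $(z,s)\in\R^2\times[0,\infty)$ other than $(a,0)$ and $(b,0)$,
\[
\E F_z(sZ-s^2/2)<1/2.
\]
\end{lemma}

\begin{proof}
For $s=0$ this is Lemma~\ref{l:plane}, so let $s>0$. Put
\[
\beta:=\sup_{t>0}\frac{F_z(t)-1/2}{t}.
\]
By Lemma~\ref{l:plane} and the fact that $F_z(t)\to1$ as $t\to\infty$, we have $0<\beta\le2\phi_0$.

The set of pairs $(y,t)$ with $U_z(y)+t\ge\max\{U_a(y),U_b(y)\}$ is convex. By (F1), $\psi:=\Phi^{-1}\circ F_z$ is therefore concave where $F_z>0$. Also $\psi(0)\le0$. If $t,t'>0$ and $F_z(-t)>0$, it follows that $\psi(-t)\le-t\,\psi(t')/t'$. Whenever $F_z(t')>1/2$, we have $\psi(t')\ge(F_z(t')-1/2)/\phi_0$. Taking the supremum over $t'$ gives, for all $t>0$,
\[
F_z(-t)\le\Phi(-\beta t/\phi_0)\le\frac12-\beta\int_0^te^{-2\xi^2}d\xi<\frac12-\beta\int_0^t(1-\xi)_+\,d\xi.
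\]
The last step uses $-\log(1-\xi)>2\xi/(2-\xi)\ge2\xi^2$ for $0<\xi<1$. Thus
\[
F_z(t)\le\frac12+\beta\chi(t),\qquad
\chi(t):=\begin{cases}t&\text{if }t\ge0,\\ t+t^2/2&\text{if }-1\le t\le0,\\ -1/2&\text{if }t\le-1,\end{cases}
\]
with strict inequality for $t<0$. Next, for every real $t$,
\[
1+2\chi(t)\le\frac{(1+t+s^2/2)^2}{1+s^2}.
\]
For $t\ge0$, this is the arithmetic--geometric mean inequality for $1+2t$ and $1+s^2$. For $-1\le t\le0$, it says that $\xi^2(1+s^2)\le(\xi+s^2/2)^2$ with $\xi=1+t\in[0,1]$, which holds because $\xi^2\le\xi$. For $t\le-1$, the left side is zero.

Substituting $t=sZ-s^2/2$ and using $\E(1+sZ)^2\le1+s^2$, we obtain $\E\chi(sZ-s^2/2)\le0$. The variable $sZ-s^2/2$ has negative mean, so it is negative with positive probability. This gives the strict inequality.
\end{proof}

To prove the proposition, normalize $\E X=0$ and $\sigma=1$, and let $a$ and $b$ be two vertices. Write a challenger's platform as $z+sw$, where $z$ is in the plane of the triangle, $s\ge0$, and $w$ is a unit vector orthogonal to that plane. Put $Z=w\cdot X$, and take $s=Z=0$ if $k=2$. Then
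\[
U_{z+sw}(X)=U_z(G)+sZ-s^2/2.
\]
By independence and Lemma~\ref{l:skew}, the challenger obtains less than $1/2$ at every platform other than $a$ and $b$. At $a$ or $b$ it obtains $1/4$. Every pair of vertices is thus secure, and Proposition~\ref{p:char} applies.
\hfill$\Box$

\subsection{Proof of Proposition \ref{p:many}}
The next lemma supplies the plane. It is essential that the plane is chosen before the direction $w_n$.

\begin{lemma}\label{l:clt}
For each $n\ge4$, let $V_n$ be isotropic in dimension $k_n\ge n$. Suppose that all $V_n$ are log-concave, or that all have independent coordinates with fourth moments at most $M$. Then there are orthonormal vectors $u_n,u_n'$, supported on the first $n$ coordinates, with the following property. For any unit vectors $w_n$ orthogonal to both, every subsequence has a further subsequence along which
\[
(u_n\cdot V_n,\ u_n'\cdot V_n,\ w_n\cdot V_n)\to(G_1,G_2,Z)
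\]
in distribution. Here $G=(G_1,G_2)$ is standard normal, and $Z$ is independent of $G$ with mean zero and variance one.
\end{lemma}

\begin{proof}
Let $I$ and $I'$ be disjoint subsets of $\{1,\dots,n\}$ of size $J=\lfloor n/2\rfloor$. The vectors $u_n$ and $u_n'$ will be supported on $I$ and $I'$. Steps 1--3 treat the log-concave case, and Step 4 treats independent coordinates.

\medskip\noindent\textbf{Step 1: A bound on cumulants.}
Let $Y$ be isotropic and log-concave in a space $H$ of dimension $j\ge2$. Let $\Lambda(\theta)=\log\E e^{\theta\cdot Y}$, which is analytic near zero. Its $\ell$-th derivative at zero is the cumulant tensor $\kappa_\ell$. Tensors carry the Euclidean norm. I claim that, for $p,q\ge1$ and $\ell=p+q$,
\begin{equation}\label{e:cum}
|\langle\kappa_\ell,S\otimes S'\rangle|\le C_\ell(\log j)^{\ell/2}|S||S'|
\qquad\text{for all }S\in H^{\otimes p},\ S'\in H^{\otimes q},
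\end{equation}
where $C_\ell$ depends only on $\ell$.

Define the Appell polynomials $\mathcal A_p(y)$, with values in the symmetric tensors, by
\[
e^{\theta\cdot y-\Lambda(\theta)}=\sum_{p\ge0}\langle\mathcal A_p(y),\theta^{\otimes p}\rangle.
\]
Then $\mathcal A_0=1$ and $\E\mathcal A_p(Y)=0$ for $p\ge1$. For symmetric $S$, differentiation gives $\partial_i\langle\mathcal A_p,S\rangle=\langle\mathcal A_{p-1},S_i\rangle$, where $S_i$ is $S$ with its first index fixed at $i$. Let $L=C\log j$ be the constant in (F4). Since $\sum_i|S_i|^2=|S|^2$, induction gives $\E\langle\mathcal A_p(Y),S\rangle^2\le L^p|S|^2$. Symmetrization does not increase the norm, so this holds for all $S$. Hence the bilinear form
\[
\mathcal M_{p,q}(S,S'):=\E\bigl[\langle\mathcal A_p(Y),S\rangle\langle\mathcal A_q(Y),S'\rangle\bigr]
\]
has operator norm at most $L^{(p+q)/2}$. Multiplying two generating functions and taking expectations, we obtain near zero
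\[
\Lambda(\theta+\eta)-\Lambda(\theta)-\Lambda(\eta)
=\log\Bigl(1+\sum_{p,q\ge1}\mathcal M_{p,q}(\theta^{\otimes p},\eta^{\otimes q})\Bigr).
\]
Compare the terms of degree $p$ in $\theta$ and degree $q$ in $\eta$. On pairs of symmetric tensors, $\kappa_\ell/(p!q!)$ equals a linear combination of forms $\mathcal M_{p_1,q_1}\otimes\dots\otimes\mathcal M_{p_s,q_s}$ with $\sum p_i=p$ and $\sum q_i=q$. The number of terms and their coefficients depend only on $p$ and $q$. Operator norms multiply under tensor products, so each form has norm at most $L^{\ell/2}$. As $\kappa_\ell$ is symmetric, \eqref{e:cum} follows.

\medskip\noindent\textbf{Step 2: Choice of the plane.}
Now let $\kappa_\ell$ denote the cumulants of $V_n$. For $\ell\ge3$, put
\[
\Delta_\ell(u):=\max_{|\theta_2|=\dots=|\theta_\ell|=1}|\langle\kappa_\ell,u\otimes\theta_2\otimes\dots\otimes\theta_\ell\rangle|.
\]
Let $(\xi_i)_{i\in I}$ be unbiased, four-wise independent signs on a sample space with at most $16J^4$ points. The standard construction evaluates a random polynomial of degree at most three at $J$ distinct points of a field of characteristic two and size at most $2J$, and maps half of the field to each sign. Set $u=J^{-1/2}\sum_{i\in I}\xi_ie_i$, where the $e_i$ are coordinate vectors.

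Fix $\ell\ge3$. Let $H$ be spanned by the $e_i$ with $i\in I$ and by one maximizing tuple for each possible value of $u$. Then $\dim H\le J+16\ell J^4$. Project $V_n$ on $H$. The projection is isotropic and log-concave, and its cumulants are the restrictions of those of $V_n$. Hence \eqref{e:cum} holds on $H$ with a constant $\Gamma\le C'_\ell(\log J)^{\ell/2}$.

For $i\in I$, define $T_i:H^{\otimes(\ell-2)}\to H$ by $\theta\cdot T_iS=\langle\kappa_\ell,e_i\otimes\theta\otimes S\rangle$. Inequality \eqref{e:cum} with $p=1$ gives the first two of the following bounds, and with $p=2$ it gives the third:
\[
\tr(T_iT_i^\top)\le\Gamma^2,\qquad
\Bigl\|\sum_iT_iT_i^\top\Bigr\|\le\Gamma^2,\qquad
\Bigl\|\sum_iT_i^\top T_i\Bigr\|\le\Gamma^2.
\]
Let $T=\sum_i\xi_iT_i$. In the expansion of $\E\tr[(TT^\top)^2]$, only terms with paired indices survive. Since $\tr[(T_iT_{i'}^\top)^2]\le\tr(T_iT_{i'}^\top T_{i'}T_i^\top)$, we get
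\[
\E\|T\|^4\le\E\tr[(TT^\top)^2]
\le\tr\Bigl[\Bigl(\sum_iT_iT_i^\top\Bigr)^2\Bigr]+2\tr\Bigl[\Bigl(\sum_iT_i^\top T_i\Bigr)^2\Bigr]\le3J\Gamma^4.
\]
By the choice of $H$, we have $\Delta_\ell(u)\le J^{-1/2}\|T\|$. Thus $\E\Delta_\ell(u)^4\le3\Gamma^4/J\to0$ for each fixed $\ell$. Summing over finitely many $\ell$ and taking a diagonal sequence, we find $u_n$ with $\Delta_\ell(u_n)\to0$ for all $\ell\ge3$. Choose $u'_n$ in the same way on $I'$.

\medskip\noindent\textbf{Step 3: The limit.}
The triples in the lemma are isotropic and log-concave, so (F2) gives uniform exponential tails. Along a further subsequence they converge in distribution and in all moments. The limit is isotropic and has a moment generating function near zero. By Step 2, all its cumulants of order at least three that involve the first or second coordinate vanish. Its cumulant generating function is therefore $(t_1^2+t_2^2)/2$ plus a function of $t_3$. This proves normality and independence.

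\medskip\noindent\textbf{Step 4: Independent coordinates.}
Let $u_n$ and $u'_n$ be the normalized indicator vectors of $I$ and $I'$. Every unit linear combination of the coordinates has fourth moment at most $M+3$. Hence the triples are tight, and their limits are isotropic.

Fix $t_1,t_2,t_3$, and put $y=t_1u_n+t_2u'_n$ and $\theta=t_3w_n$. Then $y\cdot\theta=0$ and $\max_i|y_i|\to0$. Let $f_i$ be the characteristic function of the $i$-th coordinate. On $[-1,1]$ we have $|f_i-1|\le1/2$, and the third derivative of $\log f_i$ is bounded in terms of $M$. For $|\theta_i|\le1/2$ and large $n$, it follows that
\[
f_i(\theta_i+y_i)=f_i(\theta_i)\exp\bigl(-\theta_iy_i-y_i^2/2+O(|y_i|(\theta_i^2+y_i^2))\bigr).
\]
There are at most $4t_3^2$ other indices, and for these $|f_i(\theta_i+y_i)-f_i(\theta_i)|\le|y_i|$. They contribute $o(1)$ to $y\cdot\theta$ and to $|y|^2$. Therefore
\[
\prod_if_i(\theta_i+y_i)=e^{-(t_1^2+t_2^2)/2}\prod_if_i(\theta_i)+o(1),
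\]
which proves the claim.
\end{proof}

I now prove the proposition. I claim that, for some $n\ge4$, every electorate in the class with $k\ge n$ and $\sigma_n\ge(1-1/n)\sigma_1$ has a triangle of the stated size and center such that, for all distinct vertices $a$ and $b$,
\begin{equation}\label{e:slack}
\Pr(|X-a|\le|X-b|)\le\frac23,\qquad
\sup_{z\notin\{a,b\}}P(W(z;a,b))\le\frac12-\frac2n.
\end{equation}
This suffices, with $K=n$ and $\varepsilon=1/n$. Indeed, if $\dist(P,Q)\le\varepsilon$, then under $Q$ a challenger at $a$ or $b$ obtains at most $(2/3+\varepsilon)/2<1/2$. Any other challenger obtains at most $1/2-\varepsilon$. Proposition~\ref{p:char} then applies.

Suppose that the claim fails for every $n$, and let $X_n$ be a counterexample. Normalize $\E X_n=0$ and $\sigma_1=1$, and use principal axes in decreasing order of variance. In case (ii), this only reorders the issues. Then $X_n=D_nV_n$, where $D_n$ is the diagonal matrix of the $\sigma_i$, and $V_n$ satisfies the hypotheses of Lemma~\ref{l:clt}.

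Identify the plane spanned by $u_n$ and $u'_n$ with $\R^2$. Let $\Pi_n$ be the orthogonal projection on it, and put $G_n=\Pi_nV_n$. Fix one equilateral triangle of side $3/2$ centered at $0$ in $\R^2$. For any vector $\theta$, write $D_n\theta=\delta+\eta w$, where $\delta$ is in the plane, $\eta\ge0$, and $w$ is a unit vector orthogonal to the plane. The first $n$ diagonal entries of $D_n$ lie in $[1-1/n,1]$, and $\|D_n\|=1$. Hence
\begin{equation}\label{e:dec}
\theta\cdot X_n=\delta\cdot G_n+\eta\,w\cdot V_n,\qquad
|\delta-\Pi_n\theta|\le\frac{|D_n\theta|}{n-1},\qquad
\eta\le|\theta-\Pi_n\theta|+\frac{|\theta|}{n}.
\end{equation}
In particular, $a\cdot X_n-a\cdot G_n\to0$ in mean square for each vertex $a$. The first probability in \eqref{e:slack} thus tends to $1/2$, and it is the second condition that fails for large $n$. Along a subsequence, there are fixed vertices $a,b$ and points $z_n\notin\{a,b\}$ with
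\begin{equation}\label{e:bad}
\Pr\bigl(X_n\in W(z_n;a,b)\bigr)>\frac12-\frac2n.
\end{equation}
If $|z_n|>r=\sqrt3/2$, then by \eqref{e:U} the set $W(z_n;a,b)$ lies in a half-space at distance at least $(|z_n|-r)/2$ from the origin. Chebyshev's inequality shows that the $z_n$ are bounded. So we may assume $\Pi_nz_n\to z$ and $|z_n-\Pi_nz_n|\to s$.

\paragraph{Case 1: $(z,s)$ is neither $(a,0)$ nor $(b,0)$.}
Apply \eqref{e:dec} to $\theta=z_n$. Along a further subsequence, the two coefficients converge to $z$ and to some $\eta\in[0,s]$. By Lemma~\ref{l:clt}, the utilities of $z_n$, $a$, and $b$ converge jointly in distribution to
\[
U_z(G)+\eta Z-s^2/2,\qquad U_a(G),\qquad U_b(G).
\]
The event in \eqref{e:bad} is a closed condition on these utilities. The portmanteau theorem thus gives $\E F_z(\eta Z-s^2/2)\ge1/2$. This contradicts Lemma~\ref{l:skew}, applied to $(\eta/s)Z$ if $s>0$ and to the zero variable if $s=0$.

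\paragraph{Case 2: $(z,s)=(a,0)$.}
The case $(b,0)$ is symmetric. Apply \eqref{e:dec} to
\[
\theta_n=\frac{z_n-a}{|D_n(z_n-a)|}.
\]
Along a further subsequence, the coefficients converge to $\delta$ and $\eta$ with $|\delta|^2+\eta^2=1$, and $\theta_n\cdot a=\Pi_n\theta_n\cdot a\to\delta\cdot a$. By \eqref{e:U}, the event in \eqref{e:bad} implies $\theta_n\cdot(X_n-a)\ge0$. It also implies $U_{z_n}(X_n)-U_b(X_n)\ge0$, and this difference equals $(a-b)\cdot G_n$ up to an error that vanishes in mean square. Lemma~\ref{l:clt} and the portmanteau theorem give
\[
\Pr\bigl((a-b)\cdot G\ge0,\ \ \delta\cdot(G-a)+\eta Z\ge0\bigr)\ge1/2.
\]
The first condition alone has probability $1/2$. Hence the event
\[
(a-b)\cdot G>0,\qquad\delta\cdot(G-a)+\eta Z<0
\]
must have probability zero.

If $\delta=0$, this is false because $Z$ is independent of $G$ and has mean zero and variance one. If $\delta\ne0$, the open set $\{y:(a-b)\cdot y>0,\ \delta\cdot(y-a)<0\}$ contains points near $a$, since $(a-b)\cdot a>0$. It therefore has positive normal measure. Together with $\Pr(Z\le0)>0$ and independence, this is again a contradiction.
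\hfill$\Box$

\subsection{Proof of Proposition \ref{p:yolk}}
A median is within one standard deviation of the mean. Hence $\rho\le1$ and $|\E X-o|\le1+\rho$.

\paragraph{Step 1: Part (i).}
Put the origin at $o$. By Proposition~\ref{p:char}, it suffices to show that two vertices $a$ and $b$ form a secure pair whenever $8\rho\le\ell\le c$.

Suppose that $z\notin\{a,b\}$ and $P(W(z;a,b))\ge1/2$, and use the notation of \eqref{e:geo}. With $\theta=(z-a)/A$ and $\theta'=(z-b)/B$, we have
\[
W(z;a,b)=\{y:\ \theta\cdot y\ge-\tau/A,\ \ \theta'\cdot y\ge-\tau/B\}.
\]
The median of $\theta\cdot X$ is at most $\rho$, so $-\tau/A\le\rho$. Together with \eqref{e:geo}, this shows that both thresholds are at most $\ell$ in absolute value. Since $B\ge\ell/2\ge4\rho$, it also gives $h\ge\tau/(AB)\ge-1/4$. Hence the angle $\alpha$ between $\theta$ and $\theta'$ exceeds $\pi/6$.

Suppose that such challengers exist for a sequence of electorates with $\ell\to0$, and therefore $\rho\to0$. Project each electorate on a plane through the origin containing $\theta$ and $\theta'$. The marginals have bounded means and covariance between $\lambda^2I$ and $I$. By (F2), a subsequence converges to a log-concave distribution on $\R^2$, and we may assume that $\theta$ and $\theta'$ converge too.

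In the limit, every line through the origin is a median line. The origin is thus interior to the support. The set $\{\theta\cdot y\ge0,\ \theta'\cdot y\ge0\}$ has mass at least $1/2$, so the sector $\{\theta\cdot y>0>\theta'\cdot y\}$ has mass zero. But this sector has angle at least $\pi/6$, and the density is positive near its apex. This is a contradiction.

A challenger at $a$ or $b$ obtains half of the mass of a half-space whose boundary contains the origin. By the same compactness argument, this share tends to $1/4$ as $\ell\to0$, uniformly over the electorates. This proves (i) for small enough $c$.

\paragraph{Step 2: Part (ii).}
Let $a$ and $b$ be the platforms of two parties in an equilibrium. By Proposition~\ref{p:char}, they form a secure pair and $|a-b|\le d\le1$. If both were at distance at least $4$ from $\E X$, Chebyshev's inequality would show that a challenger at $\E X$ loses at most a quarter of the voters to each. Hence $|a-\E X|\le5$.

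Put the origin at $a$. Let $\theta$ be a unit vector such that the median $t$ of $\theta\cdot X$ is positive. Then $t\le6$. Let $Y$ be the projection of $X$ on a plane through the origin containing $\theta$ and $b$. We have $U_a(X)=0$ and $U_b(X)\le d|Y|$. A challenger at $t\theta$ therefore wins every voter with $t\,\theta\cdot Y-t^2/2>d|Y|$. Since the pair is secure,
\[
\frac12>\Pr\Bigl(\theta\cdot Y>\frac t2\Bigr)-\Pr\Bigl(0<\theta\cdot Y-\frac t2\le\frac dt|Y|\Bigr).
\]
By (F3), the first probability is at least $1-\frac12e^{-t/\sqrt{12}}\ge\frac12+c_1t$ for an absolute $c_1>0$.

For the second probability, consider the annuli $j\le|y|<j+1$ for $j=0,1,\dots$. The relevant region meets the $j$-th annulus in a set of area at most $2(j+1)^2d/t$. By (F2), the density there is at most $C_2e^{-c_2j}$, with constants depending only on $\lambda$. Summing over $j$ bounds the second probability by $C_3d/t$.

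Thus $t\le C_4\sqrt d$, where $C_4$ depends only on $\lambda$. Applying this to $\theta$ or to $-\theta$ shows that $a$ is within $C_4\sqrt d$ of every median hyperplane. Hence $\rho\le C_4\sqrt d$. If $a\ne o$, the median hyperplane orthogonal to $a-o$ gives $|a-o|\le\rho+C_4\sqrt d\le2C_4\sqrt d$.

\paragraph{Step 3: Part (iii).}
Decrease $c$ so that $c\le\min\{1,C_4^{-2}\}$. If an equilibrium exists, then $d\ge c\rho^2$. This follows from Step 2 when $d\le1$, and from $\rho\le1$ when $d>1$. Proposition~\ref{p:many} gives $d^*\le3/2$.

If $8\rho\le c$, part (i) with $\ell=\min\{c,d\}$ gives an equilibrium for every $d>8\rho$, so $d^*\le8\rho$. Otherwise $d^*\le3/2\le12\rho/c$. Taking $C=\max\{2C_4,12/c\}$ completes the proof.
\hfill$\Box$

\end{document}
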